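# Robust Deep Matrix Recovery Without Early Stopping: Flatness Makes the True Solution Attract the Stochastic Sub-gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $d\times d$ matrix of fixed rank and condition number from $O(d\log d)$ Gaussian measurements, any fixed fraction $p<1$ of which are grossly corrupted. The model is a product of $N\ge3$ square matrices, trained with the $\ell_1$-loss. Its balanced true solution is not a local minimum, and the sub-gradient flow can start arbitrarily close to it and go on to fit every outlier. We prove that this solution nevertheless attracts the plain stochastic sub-gradient method, for every sufficiently small constant step-size $\eta$. The method reaches error $O(\eta)$ and stays near the ground truth for $e^{\Omega(1/\eta)}$ iterations, while the surplus singular values of its estimate decay geometrically. This holds for every rank and every depth $N\ge3$, with no regularizer and no injected noise. For rank one, we prove the same conclusion from a small initialization that does not depend on the data.

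## 1 Introduction

An over-parameterized model trained on corrupted labels often learns the signal first and memorizes the corruption later. Recovery guarantees therefore tend to cover a window of iterations, and the algorithm has to be stopped inside it.

Ma and Fattahi [1] proposed that depth makes such early stopping unnecessary. For $N$-layer diagonal networks with the $\ell_1$-loss, they showed that a perturbation of size $\gamma$ of the balanced true solution lowers the loss by only $O(\gamma^N)$. They also showed that the sub-gradient method lingers near this solution. However, their window exceeds the convergence time only by a factor $\sqrt{m(1-p)^2/k}$, for $m$ samples and sparsity $k$, and this factor is the same at every depth. They observed benefits of depth in robust matrix recovery as well, and left their proof open.

Flatness alone can only delay overfitting, since the descent directions are still there. We show that in matrix recovery it has a stronger consequence. The steps taken on an $\ell_1$-loss never become small, so the iterates keep oscillating. These oscillations exert a *linear* restoring force on the unused neurons. Flatness makes the pull of the outliers a force of order $N-1$. For $N\ge3$ the restoring force therefore wins near the true solution, however small the step-size is.

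### 1.1 Our Contributions

- We show that the balanced true solution is unstable. From points arbitrarily close to it, or to the origin, the sub-gradient flow interpolates all the outliers in finite time.
- For every rank and every $N\ge3$, we prove that the stochastic sub-gradient method is attracted to the ground truth and remains there for an exponentially long time. The surplus weights may be as large as $c\,\eta^{1/(N-2)}$, a power of $\eta$ that improves with depth.
- For rank one, we give a global guarantee from small initialization. Learning takes $\mathrm{poly}(1/\eta)$ iterations, and no overfitting occurs for $e^{\Omega(1/\eta)}$ iterations.
- We develop an averaging argument for nonsmooth losses that needs neither a Hessian nor ergodicity of the oscillations.

**Motivating Example.** Fit a scalar $y$ by $W_2W_1$, with $W_1\in\mathbb R^{2\times1}$, $W_2\in\mathbb R^{1\times2}$ and loss $|W_2W_1-y|$. Let $M$ be the $2\times2$ matrix with rows $W_1^\top$ and $W_2$. It is singular exactly when the network is a rotation of one with a single hidden neuron. The flow conserves $\det M$. A discrete step multiplies $M$ by $\left(\begin{smallmatrix}1&\pm\eta\\ \pm\eta&1\end{smallmatrix}\right)$, so
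$$\det M_t=(1-\eta^2)^t\det M_0$$
whatever the signs are. With matrices, the steps no longer commute, and their commutators are as large as this contraction. Controlling them is the main part of the proof.

## 2 Related Works

**Robust matrix recovery:** For two factors, sub-gradient methods recover the ground truth when the rank is known [2], or when the sample size grows with the search rank [3]. With small initialization, a sample size governed by the true rank suffices to approach the ground truth [4], although the true solutions are then typically saddle points [5]. Rahimi and Ahookhosh [6] prove local convergence for deep robust models with a balancing regularizer, exactly representable data, and hidden widths equal to the rank. Our hidden layers have full width, and the model can interpolate the outliers.

**Regularization by stochastic gradients:** For smooth losses, injected label noise produces a slow drift along a manifold of minimizers [7, 8]. The idea that gradient noise can attract the iterates to saddles representing smaller networks is due to Chen et al. [9] and Ziyin et al. [10], who give criteria for diffusion models and linearized dynamics. Varre et al. [11] show that label noise shrinks a determinant in two-layer linear networks, and our example is a discrete version of their observation. Wang and Jacot [12] obtain low-rank absorbing sets using weight decay. Li [13] constructs semialgebraic functions on which stochastic sub-gradient methods are attracted to non-minimizers.

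To our knowledge, none of these works gives a recovery guarantee over an exponential horizon for the unmodified algorithm on an under-determined problem.

**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $B^+$ for the pseudo-inverse. We set $(G\otimes G')Z=\langle G',Z\rangle G$ and $W_{j:l}=W_j\cdots W_l$, with empty products equal to $I_d$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(N,r,\kappa,p)$, defined below, and on any displayed subscripts. The constants $C,c>0$ and those in $O(\cdot)$ may also depend on the data, but never on the step-size, the initialization scale or the time.

## 3 Problem Formulation

Let $X^\star=U\Sigma V^\top\in\mathbb R^{d\times d}$ have rank $r$. After rescaling, its extreme nonzero singular values are $1$ and $1/\kappa$. We observe $y_i=\langle A_i,X^\star\rangle+\omega_i$ for $i\le m$, where the $A_i$ have independent standard Gaussian entries.

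**Assumption 1 (Noise Model).** The vector $\omega$ is independent of the $A_i$ and has at most $pm$ nonzero entries, where $p<1$. Their values are arbitrary.

For $\mathbf W=(W_1,\dots,W_N)$ with $W_l\in\mathbb R^{d\times d}$, let $X(\mathbf W)=W_{N:1}$ and
$$\mathcal L(\mathbf W)=\ell(X(\mathbf W)),\qquad \ell(X)=\frac1m\sum_{i=1}^m|\langle A_i,X\rangle-y_i|.$$

**Algorithm 1 (Stochastic Sub-gradient Method).** At iteration $t$, draw $i$ uniformly from $\{1,\dots,m\}$, independently of the past. Put $X_t=X(\mathbf W_t)$ and $G_t=\operatorname{sign}(\langle A_i,X_t\rangle-y_i)A_i$, with $\operatorname{sign}(0)=1$. Update all layers simultaneously:
$$W_l\leftarrow W_l-\eta\,W_{N:l+1}^\top G_tW_{l-1:1}^\top .$$

The *flow* is $\dot W_l=-W_{N:l+1}^\top GW_{l-1:1}^\top$, with $G\in\partial\ell(X(\mathbf W))$. Both dynamics commute with orthogonal changes of basis in the hidden layers.

The *imbalances* are $D_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$, and a network is *balanced* if $D=(D_1,\dots,D_{N-1})$ vanishes. A *narrow* network $\mathbf B$ has hidden widths $r$. We identify it with a full network by padding with zeros. A network is *true* if its product is $X^\star$. The *balanced true solution* is
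$$\mathbf B^\star=(\Sigma^{1/N}V^\top,\Sigma^{1/N},\dots,\Sigma^{1/N},U\Sigma^{1/N}).$$

## 4 Main Results

### 4.1 Instability of the True Solution

**Theorem 1 (the flow overfits).** *Let $m\le(d-r)^2$ and $\omega\ne0$. With probability $1-e^{-\Omega(d)}$, the following hold.*

- *$\mathbf B^\star$ is not a local minimum of $\mathcal L$.*
- *Suppose that $D_1=\dots=D_{N-2}=0$ and $D_{N-1}=\epsilon^2I$ at $\mathbf W_0$. Then the flow reaches $\mathcal L=0$ by time $C\mathcal L(\mathbf W_0)\epsilon^{-2(N-1)}$, after which $|X-X^\star|\ge|\omega|/(3d)$. Such initial points exist within $O(\epsilon)$ of $\mathbf B^\star$, and they include $(\epsilon I,\dots,\epsilon I,0)$.*

### 4.2 Convergence of the Stochastic Sub-gradient Method

In the next two theorems, assume that $N\ge3$, $d\gtrsim1$ and $m\gtrsim d\log m$, with sufficiently large constants. The conclusions hold for all data outside an event of probability $e^{-\Omega(d)}$. The probabilities in the statements refer to the sampling in Algorithm 1.

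**Theorem 2 (arbitrary rank).** *Let $\bar{\mathbf B}$ be a balanced narrow network with $|X(\bar{\mathbf B})-X^\star|\le1/(2\kappa)$. Suppose that*
$$\eta\le c,\qquad |\mathbf W_0-\bar{\mathbf B}|\le\epsilon\le c\,\eta^{1/(N-2)},$$
*and let $\mathcal I=[C/\eta,\ e^{c/\eta}]$. Then:*

- ***Convergence guarantee:*** *For each $t\in\mathcal I$ and $x>0$,*
$$\mathbb P(|X_t-X^\star|>x\eta)\le Ce^{-cx}+Ce^{-c/\eta}.$$
- ***Exponential escape time:*** *With probability at least $1-\eta$,*
$$|X_t-X^\star|\le C\eta\log t\quad\text{for all }t\in\mathcal I.$$
- ***Rank collapse:*** *With probability at least $1-Ce^{-c/\eta}$, at all times $t\in\mathcal I$ every layer satisfies $\sigma_{r+1}(W_l)\le C\epsilon$, and*
$$\sigma_{r+1}(W_1)+\sigma_{r+1}(W_N)+\sigma_{r+1}(X_t)\le C\epsilon\,e^{-c\eta^2t}.$$

Thus, on the same data and from the same initial point, the flow memorizes the outliers while Algorithm 1 removes the capacity that could fit them.

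A suitable $\bar{\mathbf B}$ can be computed from the data. Let $S=\frac1m\sum_i\operatorname{sign}(y_i)A_i$. By Proposition 1 below, $S$ has a spectral gap after its $r$-th singular value. Truncate $S$ at this gap and minimize $\ell$ over the multiples of the result. By (14), this gives a matrix within $1/(2\kappa)$ of $X^\star$. For rank one, no such preparation is needed.

**Theorem 3 (small initialization).** *Let $r=1$ and $\gamma>0$, and allow $C,c$ to depend on $\gamma$. Suppose that*
$$\mathbf W_0=(\epsilon I,\dots,\epsilon I,0),\qquad \eta\le c,\qquad 0<\epsilon\le\eta^{\gamma+1/(N-2)}.$$
*With probability at least $1-Ce^{-c/\eta}$, the algorithm reaches a stopping time $t_0\le C/(\eta\epsilon^{N-2})$ from which all conclusions of Theorem 2 hold. Time is then counted from $t_0$, and $\eta^{1/(N-2)}$ replaces $\epsilon$.*

**Remark 1.** The proof confines the iterates to a region $\mathcal N$ near the narrow true solutions. In this region, each draw of a given outlier moves its prediction by at least $c\eta$ in a fixed direction. A run of $C/\eta$ such draws therefore forces an exit, and it occurs within $e^{O(1/\eta)}$ iterations with high probability. Hence the exit time from $\mathcal N$ is $e^{\Theta(1/\eta)}$.

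## 5 Proof Techniques

For $1\le l<N$, define
$$M_l=\begin{pmatrix}W_l^\top\\ W_{l+1}\end{pmatrix},\qquad \Gamma_l(G)=W_{N:l+2}^\top GW_{l-1:1}^\top,\qquad \widehat\Gamma=\begin{pmatrix}0&\Gamma^\top\\ \Gamma&0\end{pmatrix}.$$
Each column of $M_l$ holds the weights of one hidden neuron. An iteration is exactly
$$M_l\leftarrow\big(I-\eta\,\widehat\Gamma_l(G_t)\big)M_l.\tag{1}$$
Used and unused neurons thus obey the same linear recursion. We will show that this recursion contracts modulo the span of the used neurons.

Let $T=\{UZ+Z'V^\top\}$ and $T_0=\{UZV^\top\}$. Write $G=G_T+G_\perp$ for the orthogonal decomposition along $T$. Put
$$\mathcal C=\frac1m\sum_i(A_i)_T\otimes(A_i)_T,\qquad \varphi(x)=\sqrt{\frac2\pi}\,\frac1m\sum_ie^{-\omega_i^2/2x^2}.$$
The function $\varphi$ is nondecreasing, and $\varphi_0:=\varphi(0^+)\ge(1-p)\sqrt{2/\pi}$. The next statement is a version of the Sign-RIP of [1, 4] that holds at all scales.

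**Proposition 1 (direction-preserving property).** *Let $0<\delta<1$ and $m\gtrsim\delta^{-2}d\log m$. With probability $1-e^{-\Omega(d)}$, we have $\|\mathcal C-I\|\le\delta$ on $T$, and*
$$\big|\langle G-\varphi(|\Delta|)\Delta/|\Delta|,\,Z\rangle\big|\le\delta|Z|\tag{2}$$
*for all $\Delta\neq0$ and $Z$ of rank at most $2r$ and all $G\in\partial\ell(X^\star+\Delta)$. Moreover, for all sufficiently small $\Delta$ of any rank and all such $G$,*
$$\big|\,|\Delta_T|\,G_T-\varphi_0\Delta_T\big|\le2\delta|\Delta_T|+C|\Delta_\perp|.\tag{3}$$

We work on this event, with $\delta$ small in terms of $(N,r,\kappa,p)$. Define an operator on $T$, and its trace, by
$$\mathcal PG=\Big(\sum_{l=1}^NW_{N:l+1}W_{N:l+1}^\top\,G\,W_{l-1:1}^\top W_{l-1:1}\Big)_T,\qquad R=\operatorname{tr}\mathcal P.$$
Define linear maps on the operators on $T$ by
$$\alpha_l(G\otimes G')=\Gamma_l(G)^\top\Gamma_l(G'),\qquad \beta_l(G\otimes G')=\Gamma_l(G)\Gamma_l(G')^\top.$$

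**Definition 1 (slow trajectory).** A slow trajectory is a Lipschitz curve $\mathbf B(\tau)$ of narrow true networks that satisfies, almost everywhere,
$$\dot M_l=-\mathcal H_lM_l,\qquad \mathcal H_l=\begin{pmatrix}\alpha_l(\mathcal S)&\Lambda_l^\top\\ \Lambda_l&\beta_l(\mathcal S)\end{pmatrix}.\tag{4}$$
Here $\Lambda_l(\tau)$ and $\mathcal S(\tau)$ are bounded and measurable, and
$$\mathcal S+\mathcal S^\top=\mathcal C,\qquad \|\mathcal S\mathcal P\|_*\le3R,\qquad \|\mathcal S\mathcal P-\mathcal P\mathcal S^\top\|\le8\delta R/\varphi_0.\tag{5}$$

**Proposition 2 (slow dynamics).** *There are a bounded open set $\mathcal O$ of imbalance tuples and numbers $\tau_1,\tau_2,\rho>0$ such that every slow trajectory satisfies the following, as long as it is defined.*

*(a) If $D(0)=0$, then $D(\tau_1)\in\mathcal O$. If $D(0)\in\overline{\mathcal O}$, then $D(\tau)\in\mathcal O$ for $\tau>0$. In both cases $|\mathbf B|\le\rho$ throughout.*

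*(b) If $D(0)\in\overline{\mathcal O}$, then every solution of $\dot z=-\mathcal H_lz$ satisfies*
$$\operatorname{dist}\big(z(\tau_2),\operatorname{range}M_l(\tau_2)\big)\le|z(0)|/4.$$

### 5.1 Proof Sketch of Theorem 2

Sharpness along $T$ keeps $X_t$ within about $\eta$ of $X^\star$. On the time scale $\tau=\eta^2t$, every limit of the iterates is then a slow trajectory, and the unused neurons solve $\dot z=-\mathcal H_lz$. This is where depth enters: $\Gamma_l(G_\perp)$ is small for $N\ge3$, whereas it has order one for $N=2$.

The symmetric part of $\mathcal S$ produces the contraction. It is known exactly, because every sign has square one. The skew part records the commutators of successive steps, and it is constrained in (5) because the mean sub-gradient is nearly parallel to the error.

Proposition 2 then halves the coupling to the unused neurons every $\tau_2/\eta^2$ iterations. Each such block fails with probability $e^{-\Omega(1/\eta)}$.

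## 6 Conclusion

With three or more layers, a true solution that is unstable for the flow attracts the stochastic sub-gradient method for an exponentially long time.

Some questions remain open. Our step-size threshold comes from a compactness argument and is not explicit. For $r>1$, we do not prove convergence from a data-independent initialization, where the same restoring force may suppress components of $X^\star$ that have not yet been learned. We make no claim about two-layer models, full-batch steps or ReLU networks.

## Appendix A: Proof of Theorem 1

Almost surely, the matrices $(A_i)_\perp$ are linearly independent. Hence some $Z\in T^\perp$ satisfies $\langle A_i,Z\rangle=\omega_i$ for all $i$. Factor $\gamma^NZ$ through the $d-r$ unused neurons of $\mathbf B^\star$, with weights of size $O(\gamma)$. This multiplies the loss by $1-\gamma^N$, which proves the first claim.

The second claim follows the imbalance argument of [14], which also introduced the initialization used in Theorem 3. By Lemma 5, the imbalances are conserved, so $\sigma_{\min}(W_l)\ge\epsilon$ for $l<N$. While $\mathcal L>0$, every sub-gradient $G=\frac1m\sum s_iA_i$ has some $|s_i|=1$, and hence $|G|\ge c$. Therefore
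$$-\dot{\mathcal L}\ge|\dot W_N|^2\ge c\,\epsilon^{2(N-1)}.$$
At zero loss, $\langle A_i,X-X^\star\rangle=\omega_i$ for all $i$. The error bound follows because the measurement operator has norm at most $3d$ with the stated probability.

Finally, take a full SVD $X^\star=\bar U\bar\Sigma\bar V^\top$ and put $K=(\bar\Sigma^{2/N}+\epsilon^2I)^{1/2}$. Then $(K\bar V^\top,K,\dots,K,\bar U\bar\Sigma^{1/N})$ is an initial point of the required form near $\mathbf B^\star$. ∎

## Appendix B: Proofs of Convergence Analysis

### B.1 Proof of Theorem 2

Given bases of the hidden layers, call the first $r$ neurons of each *active* and the others *idle*. Input and output coordinates count as active. The weights split into three groups:

- the narrow network $\mathbf B$ of weights between active coordinates;
- the weights $\mathbf H$ between idle neurons;
- the cross weights $\mathbf z=(z_l)$, where $z_l$ consists of the active rows of the idle columns of $M_l$.

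Put $\zeta=|\mathbf z|+|\mathbf H|$ and $\Delta=X(\mathbf W)-X^\star$. Let $\mathcal N$ be the set of networks for which, in some hidden bases,
$$|\mathbf B|\le\rho+1,\qquad \zeta^{N-2}\le\eta,\qquad |\Delta|\le c_*.$$
At a narrow true network, the terms $l=1,N$ show that $\mathcal P$ is positive definite. By compactness, $\mathcal P\succeq cI$ on $\mathcal N$ and within one step of it, provided that $c_*$ and $\eta$ are small. Set
$$Y=\mathcal P^{-1}\Delta_T,\qquad u=\eta+|Y|,\qquad g_t=(G_t)_T,\qquad \bar g_t=\mathbb E[g_t\mid\mathbf W_t].$$

#### Flatness

**Lemma 1.** *On $\mathcal N$, for $0\le l<N$,*
$$W_{l:1}(I-VV^\top)=O(|Y|+\zeta^l).$$
*For $l\ge1$, the idle rows of this matrix are $O(|\mathbf z|(|Y|+\zeta^{l-1}))$. The same bounds hold for $W_{N:N-l+1}^\top(I-UU^\top)$.*

*Proof.* The case $l=0$ is trivial. Otherwise, let $J_l$ and $J_l'$ be the active and idle rows. We have $U^\top X(I-VV^\top)=O(|Y|)$. The active columns of $U^\top W_{N:l+1}$ form a matrix with bounded inverse, and its idle columns are $O(|\mathbf z|)$. Hence
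$$|J_l|\le C(|Y|+|\mathbf z||J_l'|).$$
Also $|J_1'|\le|\mathbf z|$ and $|J'_{l+1}|\le|\mathbf z||J_l|+\zeta|J'_l|$. Induction gives both bounds. Transposing the network gives the last statement. ∎

Multiplying the bounds from the two sides, we obtain
$$W_{N:l+1}^\top G_\perp W_{l-1:1}^\top=O(u),\qquad \Gamma_l(G_\perp)=O(|Y|+\zeta^{N-2})=O(u),\qquad \Delta_\perp=O\big(u(|Y|+\zeta)\big).\tag{6}$$
The entries of $\Gamma_l(G_\perp)$ with an idle index are $O(|\mathbf z|(|Y|+\zeta^{N-3}))$. Note also that $|\Delta|\le Cu$ on $\mathcal N$.

#### Fast Dynamics

Suppose for now that $\mathbf W_0\in\mathcal N$, and let $t_{\rm ex}$ be the first exit time from $\mathcal N$. For $t<t_{\rm ex}$, (6) shows that $\Delta_T$ changes by $-\eta\mathcal Pg_t+O(\eta u_t)$. Since $\mathcal P$ changes by $O(\eta)$,
$$Y_{t+1}=Y_t-\eta g_t+O(\eta u_t).\tag{7}$$
Let $v^2=\langle Y,\mathcal PY\rangle$. Its increment is $-2\eta\langle\Delta_T,g_t\rangle+O(\eta^2+\eta u_t^2)$. By (3) and (6), for small $c_*$ and $\eta$,
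$$v_{t+1}^2\le v_t^2-c\eta|Y_t|+C\eta^2-2\eta\langle\Delta_{T,t},g_t-\bar g_t\rangle.\tag{8}$$
Thus $v_t$ has increments $O(\eta)$, and conditional drift at most $-c\eta$ whenever $v_t\ge C\eta$. As in [15], a second-order expansion gives $\mathbb E[e^{c'v_{t+1}/\eta}\mid\mathbf W_t]\le(1-c)e^{c'v_t/\eta}+C$ for small $c'>0$. Consequently,
$$\mathbb E\big[e^{c'v_t/\eta};\,t\le t_{\rm ex}\big]\le(1-c)^te^{c'v_0/\eta}+C.\tag{9}$$

Fix $\theta>0$ and a horizon $t_*$. Consider the event that, for all $s\le t\le\min(t_{\rm ex},t_*)$,
$$\begin{gathered}|Y_t|\le\theta,\qquad \Big|\sum_{j=s}^{t-1}\eta^2(g_j\otimes g_j-\mathcal C)\Big|\le\theta\big(1+\eta^2(t-s)\big),\\ \Big|\sum_{j=s}^{t-1}\eta\,\Delta_{T,j}\otimes(g_j-\bar g_j)\Big|\le\theta\Big(1+\sum_{j=s}^{t-1}\eta|Y_j|\Big).\end{gathered}\tag{10}$$
If $|Y_0|\le c\theta$, this event fails with probability at most $Ct_*^2e^{-c(\theta)/\eta}$. For the first inequality, use (9). The two sums are martingales, since $\mathbb E[g_j\otimes g_j\mid\mathbf W_j]=\mathcal C$. Their increments have the predictable bounds $C\eta^2$ and $C\eta|Y_j|$. Apply the Hoeffding exponential supermartingale to each entry, with parameter $c\theta/\eta$, and take a union bound.

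#### Slow Dynamics

**Lemma 2.** *There are $\theta,C_1>0$ with the following property. Suppose that $\eta\le\theta$ and that (10) holds. Let $s<t_{\rm ex}$, and suppose that, in some hidden bases, $\zeta_s^{N-2}\le\theta\eta$ and one of the following holds:*

*(I) $|D(\mathbf B_s)|\le\theta$, in which case put $s'=s+\lceil\tau_1/\eta^2\rceil$;*

*(II) $D(\mathbf B_s)\in\mathcal O$, in which case put $s'=s+\lceil\tau_2/\eta^2\rceil$.*

*If $s'\le t_*$, then $s'<t_{\rm ex}$, $D(\mathbf B_{s'})\in\mathcal O$, and*
$$|\mathbf z_t|+|\mathbf H_t-\mathbf H_s|\le C_1|\mathbf z_s|\qquad(s\le t\le s').\tag{11}$$
*In case (II), a change of hidden bases at time $s'$ achieves $|\mathbf z_{s'}|\le|\mathbf z_s|/2$. It keeps $D(\mathbf B_{s'})$ in $\mathcal O$ and changes $\mathbf H_{s'}$ by at most $|\mathbf z_s|$.*

*Proof.* Stop the block if $|\mathbf B|>\rho+1$ or $\zeta^{N-2}>\eta$ in the given bases. Until then the iterates lie in $\mathcal N$, because $|\Delta|\le Cu\le2C\theta$ and the steps are $O(\eta)$. Summing (8) and using (10), we get, on every subinterval,
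$$\sum_{j=t}^{t'-1}\eta u_j\le C\eta^2(t'-t)+C\theta.\tag{12}$$

*Step 1: removing the oscillation.* We use a near-identity change of variables, as is classical for rapidly oscillating equations [16]. Fix $l$. Evaluate $\Gamma_t=\Gamma_l(G_t)$ and $Z_t=\Gamma_l(Y_t)$ at $\mathbf W_t$, and put $\widetilde M_t=(I-\widehat Z_t)M_{l,t}$. By (1), we have exactly
$$\widetilde M_{t+1}-\widetilde M_t=-\big(\widehat\Xi_t-\eta\widehat Z_{t+1}\widehat\Gamma_t\big)M_{l,t},\qquad \Xi_t=Z_{t+1}-Z_t+\eta\Gamma_t.\tag{13}$$
The matrix $\Xi_t$ is the sum of three terms:

- $\Gamma_l(Y_{t+1}-Y_t+\eta g_t)$;
- $\eta\Gamma_l((G_t)_\perp)$;
- the change in $\Gamma_l(Y_{t+1})$ when $\mathbf W_t$ is replaced by $\mathbf W_{t+1}$.

By (6) and (7), the matrix in parentheses in (13) is $O(\eta u_t)$. Call its active block $\Theta_t$.

The idle rows of $W_{l-1:1}$ and the idle columns of $W_{N:l+2}$ are polynomials that vanish on the invariant set $\{\mathbf z=0\}$. They are therefore $O(|\mathbf z|)$, with increments $O(\eta|\mathbf z|)$. So the entries outside $\Theta_t$ are $O(\eta|\mathbf z|(u+\zeta^{N-3}))$. When we compute an active row or an idle column of (13), these entries multiply weights of size at most $\zeta$.

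Hence the blocks of $\widetilde M_t$ corresponding to $M_l(\mathbf B)$, $z_l$ and $\mathbf H$ have the increments
$$-\Theta_tM_l(\mathbf B_t),\qquad -\Theta_tz_{l,t},\qquad 0,$$
each up to an error $O(\eta|\mathbf z_t|(\zeta_tu_t+\zeta_t^{N-2}))$. The first block differs from the uncorrected one by $O(|Y|)$, and the other two by $O(|Y||\mathbf z|)$.

Gronwall's inequality and (12) now give (11) up to the stopping time, with $C_1$ independent of small $\theta$. In particular $\zeta_t^{N-2}\le C\theta\eta$, so the condition on $\zeta$ does not stop the block.

*Step 2: passing to a limit.* Suppose that the remaining conclusions fail along a sequence with $\theta\to0$. Rescale time by $\tau=\eta^2(t-s)$. By (12) and the Arzelà–Ascoli argument, the following converge uniformly to Lipschitz functions along a subsequence:

- $\mathbf B_t$ and $\mathbf z_t/|\mathbf z_s|$;
- the partial sums of $\Theta_t$, of $-\eta Y_{t+1}\otimes g_t$ and of $\eta|\Delta_{T,t}|$.

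(If $\mathbf z_s=0$, then $\mathbf z_t\equiv0$ and that sequence is omitted.) Call the derivatives of the three limiting sums $\mathcal H_l$, $\mathcal S$ and $q$.

The errors in Step 1 sum to $o(|\mathbf z_s|)$. The sums above have bounded variation, so the recursions pass to the limit. We obtain $\dot M_l=-\mathcal H_lM_l$, $\dot z_l=-\mathcal H_lz_l$ and $X(\mathbf B)=X^\star$. The matrix $\widehat\Xi$ is symmetric and off-diagonal, and $\widehat Z\widehat\Gamma=\operatorname{diag}(Z^\top\Gamma,Z\Gamma^\top)$. Together with (6), this shows that $\mathcal H_l$ has the form (4).

*Step 3: verifying (5).* By (7),
$$Y_{t+1}\otimes Y_{t+1}-Y_t\otimes Y_t=-\eta(Y_{t+1}\otimes g_t+g_t\otimes Y_{t+1})-\eta^2g_t\otimes g_t+O(\eta u_t^2).$$
Summing and using (10) gives $\mathcal S+\mathcal S^\top=\mathcal C$. The limit of $\sum\eta Y_t\otimes g_t$ therefore has derivative $\mathcal C-\mathcal S=\mathcal S^\top$. By (10) again, the limit of $\sum\eta\,\Delta_{T,t}\otimes\bar g_t$ has derivative $\mathcal P\mathcal S^\top$.

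By (3), $\Delta_T\otimes\bar g$ differs from $\varphi_0\Delta_T\otimes\Delta_T/|\Delta_T|$ by at most $2\delta|\Delta_T|+C|\Delta_\perp|$ in nuclear norm. By (6) and (12), $\sum\eta|\Delta_\perp|\to0$. Hence
$$\mathcal P\mathcal S^\top=\mathcal Q+\mathcal E,\qquad \mathcal Q\succeq0,\qquad \operatorname{tr}\mathcal Q=\varphi_0q,\qquad \|\mathcal E\|_*\le2\delta q.$$
Since $\operatorname{tr}(\mathcal P\mathcal S^\top)=\frac12\operatorname{tr}(\mathcal P\mathcal C)\le R$, we get $q\le2R/\varphi_0$ for $\delta\le\varphi_0/4$. This proves (5).

*Step 4: conclusion.* The limit is a slow trajectory. By Proposition 2(a), far enough along the sequence the block is not stopped and ends with $D\in\mathcal O$.

In case (II), Proposition 2(b) lets us write $z_{l,s'}=M_l(\mathbf B_{s'})\xi_l+h_l$, with $|(h_l)_l|\le(\frac14+o(1))|\mathbf z_s|$ and $\xi_l=O(|\mathbf z_s|)$. Rotate hidden layer $l$ by $\exp\left(\begin{smallmatrix}0&-\xi_l\\ \xi_l^\top&0\end{smallmatrix}\right)$. The new cross weights are $h_l+O(\zeta_s|\mathbf z_s|)$, while $\mathbf B$ and $\mathbf H$ change by $O(|\mathbf z_s|^2)$. All conclusions therefore hold, a contradiction. ∎

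#### Reaching the True Solution

Call a balanced narrow network *admissible* if every solution of the flow starting there has $X=X^\star$ after some fixed time.

Almost surely, $S=-\nabla\ell(0)$. If $r=1$, then (2) gives $\|S-\varphi(1)X^\star\|\le\delta$. So the top singular value of $S$ is simple, and its singular vectors can be chosen with $\mathbf u_1^\top U,\ \mathbf v_1^\top V\ge0.9$.

**Lemma 3.** *A balanced narrow network is admissible in each of these cases:*

*(a) $|\Delta|\le1/(2\kappa)$;*

*(b) $r=1$ and $X=\lambda_0\mathbf u_1\mathbf v_1^\top$, with $0<\lambda_0\le1/2$.*

*Proof.* The flow stays narrow and balanced. Integrating (2) along a segment gives, for $X$ of rank at most $r$,
$$\Big|\ell(X)-\ell(X^\star)-\int_0^{|\Delta|}\varphi\Big|\le\delta|\Delta|.\tag{14}$$
In particular, $X^\star$ is the unique minimizer of $\ell$ among such matrices.

Let $\Pi$ project onto the tangent space of the rank-$r$ matrices at $X$. The first and last layers give $-\dot{\mathcal L}\ge\sigma_r(X)^{2-2/N}|\Pi G|^2$, and (2) gives $|\Pi G|\ge\varphi_0|\Pi\Delta|/|\Delta|-\delta$. It thus suffices to show that $\sigma_r(X)$ stays bounded below and that $|\Pi\Delta|\ge|\Delta|/2$. The loss then decreases at a fixed rate until $X=X^\star$.

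(a) Monotonicity of the loss and (14) keep $|\Delta|\le3/(4\kappa)$, so $\sigma_r(X)\ge1/(4\kappa)$. The identity $(I-\Pi)\Delta=-(I-\Pi)(\Delta X^{\star+}\Delta)$ gives $|(I-\Pi)\Delta|\le\frac34|\Delta|$.

(b) Write $X=\lambda\mathbf u\mathbf v^\top$, $a=\mathbf u^\top U$ and $b=\mathbf v^\top V$. Then
$$\dot\lambda=-N\lambda^{2-2/N}\mathbf u^\top G\mathbf v,\qquad \dot{\mathbf u}=-\lambda^{1-2/N}(I-\mathbf u\mathbf u^\top)G\mathbf v.$$
By (2), up to positive factors, $\dot\lambda$ is within $\delta$ of $\varphi(|\Delta|)(ab-\lambda)/|\Delta|$, and $\dot a$ is within $\delta$ of $\varphi(|\Delta|)(1-a^2)b/|\Delta|$. The equation for $b$ is symmetric. Hence the region $\{a,b\ge0.9,\ \lambda_0\le\lambda\le2\}$ is invariant. In this region,
$$|(I-\Pi)\Delta|^2=(1-a^2)(1-b^2)\le(1-a^2)b^2\le|\Pi\Delta|^2.\qquad∎$$

#### Completing the Proof

We use only that $\bar{\mathbf B}$ is admissible, that $|\mathbf B_0-\bar{\mathbf B}|\le c$, and that $\zeta_0\le2\epsilon$.

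By Lemma 6, with probability $1-Ce^{-c/\eta}$, after $O(1/\eta)$ iterations the network is as close as we wish to a balanced narrow true network. During these iterations $\zeta_{t+1}\le(1+C\eta)\zeta_t$, so $\zeta\le C\epsilon$ at their end. Restart the clock there. Take $\theta$ from Lemma 2 and $t_*=2e^{c/\eta}$, with $c$ so small that (10) fails with probability at most $Ce^{-c/\eta}$.

Apply Lemma 2 once in case (I), and then repeatedly in case (II). During the $j$-th block, $|\mathbf z|\le C2^{-j}\epsilon$. The changes of $\mathbf H$ are summable, so $\zeta\le C\epsilon$ throughout and the hypothesis $\zeta^{N-2}\le\theta\eta$ persists. Thus $t_{\rm ex}>e^{c/\eta}$.

Rank collapse follows from $\sigma_{r+1}(W_l)\le\zeta$ and $\sigma_{r+1}(W_1),\sigma_{r+1}(W_N)\le|\mathbf z|$. The convergence guarantee follows from (9) and $|\Delta|\le Cu$. For the escape time, apply the tail bound from (9) at level $C\eta\log t$ and sum over $t\ge C/\eta$. ∎

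### B.2 Proof of Theorem 3

Choose $\rho_0\le1/2$ so small that the residual signs are constant on $\{|\mathbf W|\le3\rho_0\}$. There, Algorithm 1 is stochastic gradient ascent on $\Phi(\mathbf W)=\langle S,X(\mathbf W)\rangle$. By homogeneity, $\mathbf W/\varrho$ follows the same recursion with step-size $\eta\varrho^{N-2}$.

On the unit sphere,
$$\Phi\le\|S\|\,\|X\|_*\le\|S\|\prod_l|W_l|\le\|S\|N^{-N/2}.$$
Up to hidden bases, equality holds exactly at the balanced narrow networks with product $N^{-N/2}\mathbf u_1\mathbf v_1^\top$. Let $\mathcal T_\vartheta$ be the set of unit-norm networks at which $\Phi$ is within $\vartheta$ of its maximum.

**Stage 1: alignment.** In the singular bases of $S$, the ascent flow from $(I,\dots,I,0)$ is diagonal. The entries $b_j$ of the last layer satisfy
$$\dot b_j=\sigma_j(S)(1+b_j^2)^{(N-1)/2},$$
and those of the other layers equal $\sqrt{1+b_j^2}$. Thus $b_1$ blows up strictly first, and the direction of the flow tends to $\mathcal T_0$.

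By Lemma 6, within $C/(\eta\epsilon^{N-2})$ iterations the algorithm crosses a level $|\mathbf W|=2^{-J}\rho_0\in[\epsilon,C\epsilon]$ with its direction in $\mathcal T_\vartheta$.

**Stage 2: growth.** Under the ascent flow, $\frac d{dt}|\mathbf W|^2=2N\Phi$, and the direction follows gradient ascent on the sphere up to a time change. A polynomial has finitely many critical values on the sphere. So for small $\vartheta$, the flow from $\mathcal T_\vartheta$ doubles its norm in bounded time, and its direction ends in the interior of $\mathcal T_\vartheta$.

Along a ray through $\mathcal T_0$, the matrix $\Gamma_l(S)$ has a fixed direction, and it has rank one because $N\ge3$. Hence the fundamental matrix of $\dot M_l=\widehat\Gamma_l(S)M_l$ over one doubling has singular values $2,1,\dots,1,\frac12$.

Fix $\gamma'>0$, take $\vartheta$ small, and apply Lemma 6 jointly to $\mathbf W/\varrho$ and to the products of the matrices in (1). With probability $1-C\exp(-c/(\eta\varrho^{N-2}))$, the doubling from level $\varrho$

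- takes at most $C/(\eta\varrho^{N-2})$ iterations;
- ends with its direction in $\mathcal T_\vartheta$;
- multiplies $\sigma_1(M_l)\sigma_2(M_l)$ by at most $2^{1+\gamma'}$.

Over all levels, the failure probabilities sum to at most $Ce^{-c/\eta}$, and the durations sum to at most $C/(\eta\epsilon^{N-2})$. At level $\rho_0$ we have $\sigma_1(M_l)\ge c$, and so $\sigma_2(M_l)\le C\epsilon^{1-\gamma'}$.

**Stage 3: entering the basin.** Use the right singular vectors of the $M_l$ as hidden bases. Then $\zeta\le C\epsilon^{1-\gamma'}$, which is $o(\eta^{1/(N-2)})$ if $\gamma'$ is small in terms of $\gamma$. For small $\vartheta$, $\mathbf B$ is as close as we wish to a network from Lemma 3(b). The last part of Appendix B.1 now applies. ∎

## Appendix C: Proof of Proposition 2

Put $F_l=B_{l:1}$, $E_l=B_{N:l+1}$, $f_l=|F_l|^2$ and $e_l=|E_l|^2$, so that $f_0=e_N=d$. Then $R=\sum_{l=1}^NR_l$, where $R_l=e_lf_{l-1}$.

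At a narrow true network, $\Gamma_l$ vanishes on $T^\perp$. Hence $\alpha_l(I)=e_{l+1}F_{l-1}F_{l-1}^\top$ and $\beta_l(I)=f_{l-1}E_{l+1}^\top E_{l+1}$. Eliminating $\Lambda_l$ from (4) gives
$$\mathcal F_l:=\dot B_lB_l^\top-B_{l+1}^\top\dot B_{l+1}=B_{l+1}^\top\beta_l(\mathcal S)B_{l+1}-B_l\,\alpha_l(\mathcal S)^\top B_l^\top.\tag{15}$$
Adding the transpose, we find
$$\dot D_l=P_l-Q_l,\qquad P_l\in(1\pm\delta)f_{l-1}E_l^\top E_l,\qquad Q_l\in(1\pm\delta)e_{l+1}F_lF_l^\top,\tag{16}$$
where the bounds are in the positive semidefinite order. Part (a) uses only (16), in which the skew part of $\mathcal S$ does not appear.

### C.1 Middle Layers

Let $\mathcal D=\sum_{l=2}^{N-2}k_l|D_l|^2$, with $k_l=(l-1)(N-1-l)$, and let $\mu=(\|B_1\|\|B_N\|)^{-1/(N-2)}$. For $N=3$ we have $\mathcal D=0$.

**Lemma 4.** *Suppose that $B_1$ and $B_N$ have condition numbers at most $K$.*

*(i) $\dot{\mathcal D}\lesssim_K1$.*

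*(ii) For every $L>0$ there is $K'$, independent of $d$, such that $\mathcal D\ge K'\mu^4$ implies $\dot{\mathcal D}\le-L$.*

*(iii) For any $K'$, if $\mathcal D\le K'\mu^4$, then all singular values of $B_2,\dots,B_{N-1}$ are $\asymp_{K,K'}\mu$.*

*Proof.* The singular values of $B_{N-1:2}=B_N^+X^\star B_1^+$ are $\asymp_K\mu^{N-2}$. Together with Lemma 7, this gives (iii).

Let $\pi_l=e_lf_l\ge1$ and $q_l=\pi_l(R_l/R_{l+1}+R_{l+1}/R_l)\ge2\pi_l$. By Cauchy–Schwarz,
$$|E_lB_{l+1}^\top|^2\ge e_l^2/e_{l+1},\qquad |B_l^\top F_l|^2\ge f_l^2/f_{l-1}.$$
Expanding $\langle D_l,P_l-Q_l\rangle$ therefore gives
$$\tfrac12\tfrac{d}{d\tau}|D_l|^2\le(1+\delta)(\pi_{l-1}+\pi_{l+1})-(1-\delta)q_l.$$
Since $k_{l-1}+k_{l+1}=2k_l-2$, summing for $\delta\le N^{-2}$ yields
$$\dot{\mathcal D}\le4N(\pi_1+\pi_{N-1})-\sum_{l=2}^{N-2}q_l.$$
As $\pi_1,\pi_{N-1}\le r^2K^2$, this proves (i).

Suppose that $\dot{\mathcal D}>-L$. Then, with constants depending on $K$ and $L$, we have $\pi_l\asymp1$ for $1\le l<N$ and $R_2\asymp\dots\asymp R_{N-1}$. Each $F_l$ is well conditioned, because $\sigma_r(F_l)\ge1/(\kappa\|E_l\|)$. So the squared singular values of a middle layer $B_l=F_lF_{l-1}^+$ are $\asymp f_l/f_{l-1}=\pi_l/R_l$. All middle singular values are thus comparable, and hence $\asymp\mu$. This gives $\mathcal D\lesssim_{K,L}\mu^4$ and proves (ii). ∎

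### C.2 The Invariant Region

Let $\lambda_\pm$ be the extreme eigenvalues of $D_1$. Every statement about $D_1$ below is also made for $-D_{N-1}$, by symmetry. Since $E_1=X^\star B_1^+$ and $B_1B_1^\top=D_1+B_2^\top B_2$, equation (16) gives, when $D_1\succ0$,
$$\begin{aligned}\dot\lambda_+&\le\frac{2d}{\lambda_+}-(1-\delta)e_2\lambda_+,\\ \dot\lambda_-&\ge\frac{d}{2\kappa^2(\lambda_-+\|B_2\|^2)}-(1+\delta)e_2(\lambda_-+\|B_2\|^2).\end{aligned}\tag{17}$$
All constants chosen below are independent of $d$ and $\delta$. We take $d$ large and $\delta$ small at the end.

**Stage 1.** Start from $D=0$. While all $|D_l|\le1$, Lemma 7 shows that the singular values of all layers are $\asymp1$. So $\dot D_1$ has eigenvalues $\asymp d$, while $|\dot D_l|\lesssim1$ for $2\le l\le N-2$. At a time $\tau_0\asymp1/d$, we therefore have $2c_0\le\lambda_-\le\lambda_+\lesssim1$ and $\mathcal D\lesssim d^{-2}$, for some $c_0\asymp1$.

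**Stage 2.** Put $a=\sqrt{d\tau}$ and $a_*=d^{(N-2)/N}$. Define $\tau_1$ by $a(\tau_1)=c_2a_*$. We choose $c_1$, $K'$ and $c_2$, in this order, so that on $[\tau_0,\tau_1]$
$$\lambda_->\max(c_0,c_1a),\qquad \mathcal D<\min\big(1,K'a^{-4/(N-2)}\big).\tag{18}$$

Consider the trajectory up to a first violation. There $\|B_{N-1:2}\|\le1/c_0$, so the middle layers have norms $\lesssim1$ by Lemma 7. By (17), $\lambda_+\lesssim a$. Thus Lemma 4 applies with $K\lesssim_{c_1}1$ and $\mu\asymp_{c_1}a^{-1/(N-2)}$. Its part (i) gives $\mathcal D\lesssim_{c_1}\tau$. We check the three barriers.

- The barrier $\mathcal D=1$ is relevant only when $\tau\lesssim_{K'}1/d$. It is therefore not reached for large $d$.
- At a contact with $K'a^{-4/(N-2)}$, the slope of this barrier is at least $-2\mathcal D/\tau$. This is bounded independently of $K'$, so Lemma 4(ii) rules out the contact for large $K'$.
- By Lemma 4(iii), $e_2\asymp_{c_1,K'}1/(a\mu^2)$. In the second line of (17), the ratio of the negative term to the positive one is thus $\lesssim_{c_1,K'}a^{N/(N-2)}/d\le c_2^{N/(N-2)}$. For small $c_2$, we get $\dot\lambda_-\gtrsim d/\lambda_-$, with a constant independent of $c_1$. Integration gives the first inequality in (18), if $c_1$ was chosen small.

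**Stage 3.** Define $\chi$, $\chi'$ and $\nu$ by
$$\operatorname{tr}D_1=a_*e^{\chi},\qquad \operatorname{tr}(-D_{N-1})=a_*e^{\chi'},\qquad \nu=(a_*^2e^{\chi+\chi'})^{-1/(2N-4)}.$$
Let $\mathcal O$ be the set on which

- $D_1$ and $-D_{N-1}$ are positive definite, with condition numbers below $K_1$;
- $\mathcal D<K_2\nu^4$;
- $|\chi|,|\chi'|<K_3$.

Choose $K_1\ge4\kappa$, $K_2$ and $K_3$ large, in this order. By Stage 2, $D(\tau_1)\in\mathcal O$.

On $\overline{\mathcal O}$, Lemma 7 bounds the middle layers by $\lesssim_{K_1,K_2}\nu$. Hence $\|B_2\|^2/\lambda_-\lesssim_{K_1,K_2,K_3}1/d$. For large $d$, Lemma 4 applies with $K^2=2K_1$ and $\mu\asymp_{K_1}\nu$. Each active constraint then moves strictly inward:

- If $\lambda_+=K_1\lambda_-$, then (17) gives
$$\frac d{d\tau}\log\frac{\lambda_+}{\lambda_-}\le-\frac d{8\kappa^2\lambda_-^2}+2e_2\Big(\delta+\frac{\|B_2\|^2}{\lambda_-}\Big)<0,$$
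because $e_2\lesssim_{K_1,K_2,K_3}d/\lambda_-^2$.
- If $\mathcal D=K_2\nu^4$, then $\dot{\mathcal D}\le-1$ by Lemma 4(ii). On the other hand, $|\frac d{d\tau}\nu^4|\lesssim_{K_1,K_2,K_3}d^{-4/N}d/a_*^2=1/d$.
- We have $\operatorname{tr}Q_1/\operatorname{tr}P_1\asymp_{K_1,K_2}\exp\big(\chi+\frac{\chi+\chi'}{N-2}\big)$. This ratio exceeds one when $\chi=K_3$ and is below one when $\chi=-K_3$.

The imbalances are bounded in all three stages, so Lemma 7 provides $\rho$. This proves (a).

### C.3 Contraction

Now let $D\in\overline{\mathcal O}$, and redefine $\mu=d^{-1/N}$. The singular values of the middle layers are $\asymp\mu$, and those of $B_1$ and $B_N$ are $\asymp\sqrt d\,\mu$. Every $R_l$ is $\asymp R\asymp\mu^{-2}$.

**The commutator terms.** The operator $\mathcal P$ preserves $T_0$. Its term $l=2$ shows that $\mathcal P\gtrsim R$ on $T_0$. Its terms $l=1,N$ show that $\mathcal P\gtrsim R/d$ on $T$.

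Let $\Omega=\mathcal S-\mathcal C/2$, which is skew. By (5) and $\|\mathcal C-I\|\le\delta$, we have $\|\Omega\mathcal P+\mathcal P\Omega\|\lesssim\delta R$. For a unit eigenvector $G\in T_0$ of $\mathcal P$ with eigenvalue $\lambda\gtrsim R$, this gives $|(\mathcal P+\lambda)\Omega G|\lesssim\delta R$, and so $|\Omega G|\lesssim\delta$. Since $\dim T_0=r^2$, we conclude, using (5) once more, that
$$\big\|(\mathcal S-I/2)|_{T_0}\big\|\lesssim\delta,\qquad \|\mathcal S\|_*\lesssim d.\tag{19}$$

**First and last hidden layers.** By symmetry it suffices to treat $l=1$. Write $\alpha=\alpha_1(\mathcal S)$ and $\beta=\beta_1(\mathcal S)$. Since $D_1$ is invertible, the coset $z+\operatorname{range}M_1$ contains a unique vector $(x,w)$ with $B_1x=B_2^\top w$. It solves the same equation as $z$, up to a term in $\operatorname{range}M_1$.

Split $x=x_\parallel+x_\perp$ along $\operatorname{range}V$. Then $|x_\parallel|\lesssim|w|/\sqrt d$. Direct differentiation gives
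$$\frac d{d\tau}(|x|^2-|w|^2)=-2x^\top\alpha x+2w^\top\beta w.$$
The range of $B_1^\top$ is fixed, so $x_\perp^\top(\alpha B_1^\top+\Lambda_1^\top B_2)=0$. Therefore
$$\frac d{d\tau}|x_\perp|^2=-2x_\perp^\top\alpha x_\perp-2x_\perp^\top\alpha x',\qquad x'=x_\parallel-B_1^\top B_2^{-1}w.$$
Here $x'\in\operatorname{range}V$ and $|x'|\lesssim\sqrt d\,|w|$.

Summing over the columns $b$ of $E_2$, we have $x_\perp^\top\alpha x'=\sum_b\langle bx_\perp^\top,\mathcal S(bx'^\top)\rangle$, and each $bx'^\top$ lies in $T_0$. By (19), $|x_\perp^\top\alpha x'|\lesssim\delta e_2\sqrt d\,|x_\perp||w|$.

Let $\mathcal V=2|x_\perp|^2-|x|^2+|w|^2$, which is $\asymp|x|^2+|w|^2$. For some $K\asymp1$,
$$\dot{\mathcal V}\le e_2\Big(-2(1-\delta)|x_\perp|^2+(1+\delta)|x|^2+K\delta\sqrt d\,|x_\perp||w|-\frac dK|w|^2\Big)\le-\frac{e_2}2\mathcal V.$$
This gives uniform exponential decay of the distance from $z$ to $\operatorname{range}M_1$.

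**Speed of the trajectory.** Write $\dot F_l=\xi_lF_l$ for $1\le l<N$, and put $\xi_0=\xi_N=0$. Then $\dot E_l=-E_l\xi_l$ and $\dot B_l=\xi_lB_l-B_l\xi_{l-1}$. It follows that
$$|\dot{\mathbf B}|^2=\sum_l\langle\xi_l,\mathcal F_l\rangle,\qquad \dot R=-4\sum_l\langle\xi_l,\mathcal F_l^0\rangle,$$
where $\mathcal F^0_l$ is the right side of (15) with $\mathcal S=I/2$. By (19):

- for $2\le l\le N-2$, we have $|\mathcal F_l-\mathcal F_l^0|\lesssim\delta R$ and $|\xi_l|\lesssim|\dot{\mathbf B}|/\mu$;
- for $l=1,N-1$, we have $|\mathcal F_l-\mathcal F_l^0|\lesssim R$ and $|\xi_l|\lesssim|\dot{\mathbf B}|/(\sqrt d\,\mu)$.

With $\delta'=\delta+d^{-1/2}$, we obtain $|\dot{\mathbf B}|^2+\dot R/4\lesssim\delta'\mu^{-3}|\dot{\mathbf B}|$. Hence
$$\int_0^\tau|\dot{\mathbf B}|^2\lesssim\mu^{-2}+\delta'^2\mu^{-6}\tau.\tag{20}$$

**Other hidden layers.** Let $2\le l\le N-2$, and let $h$ be the component of $z$ orthogonal to $\operatorname{range}M_l$. Then $\frac12\frac d{d\tau}|h|^2=-h^\top\mathcal H^sh$, where $\mathcal H^s$ is the symmetric part of $\mathcal H_l$.

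For these $l$, the map $\Gamma_l$ vanishes on the complement of $T_0$. By (19), the skew part of $\mathcal H_l$ has norm $\lesssim\delta\mu^{-4}$. So (4) gives $\|\mathcal H^sM_l\|\lesssim|\dot{\mathbf B}|+\delta\mu^{-3}$.

Since $B_{l+1}$ is invertible, we can write $h=(x,0)+M_l\xi$, with $|\xi|\lesssim|h|/\mu$ and $|h|\le|x|\lesssim|h|$. Moreover, $x^\top\alpha_l(\mathcal S)x\gtrsim\mu^{-4}|x|^2$. Thus, for some $K\asymp1$,
$$\frac d{d\tau}\log|h|\le-\frac{\mu^{-4}}K+K\Big(\delta\mu^{-4}+\frac{|\dot{\mathbf B}|}\mu\Big).$$
By (20) and Cauchy–Schwarz, for small $\delta'$,
$$|h(\tau)|\le|h(0)|\exp\Big(-\frac{\mu^{-4}\tau}{2K}+C\sqrt\tau\Big).$$
Taking $\tau_2$ large proves (b). ∎

## Appendix D: Proof of Proposition 1

Condition on $\omega$. The bound on $\mathcal C$ is the standard Gaussian covariance estimate in dimension $\dim T\le2dr$.

Let $s_i(\Delta)\in\{-1,0,1\}$ be the sign of $\langle A_i,\Delta\rangle-\omega_i$. For fixed $\Delta\neq0$, Gaussian integration gives
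$$\mathbb E\,\frac1m\sum_is_i(\Delta)A_i=\varphi(|\Delta|)\frac\Delta{|\Delta|}.$$
A family of $m$ quadratic polynomials in $k\le m$ variables has at most $(Cm/k)^k$ sign patterns, with $C$ absolute [17]. Factoring $\Delta$, we see that the matrices of rank at most $2r$ produce at most $(Cm)^{4dr}$ patterns.

Fix unit vectors $x,x'$ and put $a_i=x^\top A_ix'$. We have $\sum a_i^2\le2m$ except with probability $e^{-cm}$. Symmetrization, followed by Hoeffding's inequality for each pattern, gives
$$\mathbb P\Big(\sup_\Delta\Big|\frac1m\sum_i\big(s_i(\Delta)a_i-\mathbb E\,s_i(\Delta)a_i\big)\Big|>\theta\Big)\le C(Cm)^{4dr}e^{-cm\theta^2}+Ce^{-cm},$$
with absolute constants. The same bound holds for the variables $\mathbf 1\{s_i(\Delta)=0\}|a_i|$. These have mean zero and dominate the contribution of ties to any sub-gradient.

Take $\theta=\delta/(4\sqrt{2r})$ and a union bound over $1/4$-nets for $x$ and $x'$. The deviation in (2) then has operator norm at most $\delta/\sqrt{2r}$. Since $\|Z\|_*\le\sqrt{2r}|Z|$, this proves (2).

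For small $\Delta$, the set $\partial\ell(X^\star+\Delta)$ depends only on the direction of $\Delta$. For directions in $T$, letting $|\Delta|\to0$ in (2) gives $|G_T-\varphi_0\Delta/|\Delta||\le\delta$. By upper semicontinuity and compactness, the corresponding bound with $2\delta$ holds on a cone $|\Delta_\perp|\le c|\Delta_T|$. Outside this cone, (3) holds because $G$ is bounded. ∎

## Appendix E: Auxiliary Lemmas

The following facts are standard.

**Lemma 5.** *Along the flow, the imbalances are constant and $\dot{\mathcal L}=-|\dot{\mathbf W}|^2$ almost everywhere. Solutions are bounded on bounded time intervals, and narrow networks remain narrow.*

*Proof.* The first claim follows by differentiation. The second is the chain rule for the convex function $\ell$. It gives $\int|\dot{\mathbf W}|^2\le\mathcal L(\mathbf W_0)$, and hence boundedness. Each column of $M_l$ solves a linear equation, so zero columns stay zero. ∎

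**Lemma 6.** *Let $x_{t+1}=x_t+\eta\xi_t$, where $\xi_t$ is bounded when $x_t$ is. Suppose that its conditional mean lies in $\Psi(x_t)$, where $\Psi$ is locally bounded, with convex values and a closed graph. Suppose also that the solutions of $\dot x\in\Psi(x)$ from a compact set $\mathcal K$ are uniformly bounded on $[0,\tau]$. For every $\theta>0$ there are $C,c>0$ such that the following holds. If $\eta\le c$ and $\operatorname{dist}(x_0,\mathcal K)\le c$, then with probability at least $1-Ce^{-c/\eta}$, one of these solutions satisfies $|x_t-x(\eta t)|\le\theta$ for all $t\le\tau/\eta$.*

*Proof.* Stop the iterates when they leave a large ball. By Azuma's inequality, their martingale part stays below any given $\theta'>0$ with probability $1-Ce^{-c(\theta')/\eta}$. Let $\eta$, $\theta'$ and $\operatorname{dist}(x_0,\mathcal K)$ tend to zero. The interpolated paths then have uniformly convergent subsequences. By convexity and the closed graph, every limit solves the inclusion. The claim follows by contradiction. ∎

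**Lemma 7.** *Consider $k$ consecutive layers with product $X$ and interior imbalances $D$. Then*
$$\max_l\|B_l\|\le K\big(\|X\|^{1/k}+|D|^{1/2}\big),$$
*where $K$ depends only on $k$ and the layer sizes. For layers of a narrow true network, $K$ depends only on $k$ and $r$.*

*Proof.* Both sides are continuous and homogeneous of degree one. If $D=0$, then $\|X\|=\|B_l\|^k$ for each $l$. So the right side vanishes only at the origin, and compactness of the unit sphere gives $K$. In the bases $U$ and $V$, all layers of a narrow true network are $r\times r$. ∎
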